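# A derivative-free inexact quasi-Newton method of nearly optimal order at singular zeros with fixed corank and error-bound exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arias and Gómez proved superlinear convergence of a derivative-free inexact quasi-Newton method. They assumed no breakdown, uniformly bounded inverse matrices, the Dennis–Moré condition and a nonsingular Jacobian at the solution. We give a modified method that needs none of these assumptions. Suppose that its iterates cluster at a zero near which the system has Hölder smoothness $s$ and satisfies an error bound with exponent $1/m$, where $m<s$. Then they converge Q-superlinearly, eventually with one function evaluation per iteration. This covers every zero of every real analytic system, isolated or not. With parameters chosen from $s$, $m$ and a bound on the corank, the R-order per evaluation for $n\ge2$ equations is at least $(\gamma n/\ln n)^{1/n}$, where $\gamma>0$ is explicit and depends only on these three quantities. No deterministic method based on function values can guarantee more than $(4n/\ln n)^{1/n}$, and none can guarantee superlinear convergence when $m=s$. The results are asymptotic and assume exact arithmetic.

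**Keywords** Quasi-Newton methods · Derivative-free methods · Singular equations · Error bounds · Order of convergence

**Mathematics Subject Classification** 65H10 · 90C53 · 90C56 · 65Y20

## 1 Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, $n$ is large and only values of $F$ are available. If $\varepsilon_k=\|x_k-x^*\|\to0$, we say that the *Q-order* is at least $t$ when $\liminf \ln\varepsilon_{k+1}/\ln\varepsilon_k\ge t$, and that the *R-order* is at least $t$ when $\liminf|\ln\varepsilon_k|^{1/k}\ge t$. With one evaluation per iteration, $t^n$ is the factor by which $n$ evaluations multiply the number of correct digits.

A difference Jacobian costs $n$ evaluations. Quasi-Newton methods [2] avoid this cost by updating a matrix, and inexact methods [3] solve the linear systems only approximately. Arias and Gómez [1] combine both devices with a two-sided line search in their IFDQ algorithm. Their main result [1, Theorem 5] gives superlinear convergence to a cluster point $x^*$ when $F'$ is Lipschitz and the forcing terms tend to zero. It also assumes that the search never breaks down, that the inverse matrices are bounded, that the Dennis–Moré condition holds and that $F'(x^*)$ is nonsingular.

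For nonsingular problems more is known. There are globally and superlinearly convergent Broyden-like methods [4, 5] and explicit rates [6, 7]. The sequential secant method, with points in general position, has as R-order at least the positive root of $t^{n+1}=t^n+1$ [8], so that $t^n\sim n/\ln n$. Methods that reuse a difference Jacobian have comparable efficiency [9].

At singular zeros these rates are lost. Broyden's method converges only linearly at the simplest singularities [10, 11]. The remedies fall into three groups.

- Accelerated Newton schemes and bordering [12, 13] need nondegeneracy conditions on higher derivatives. Mannel [11] notes that, apart from remarks in [13], no accelerated schemes with Broyden steps seem to be available.
- Deflation [14–16] and the recent corank-one endgame of [17] treat polynomial or analytic systems and use derivatives.
- The Levenberg–Marquardt method of [18] converges superlinearly under an error bound with exponent $1/m$ for certain $m<2$. For Lipschitz Jacobians this excludes isolated singular zeros [18, Proposition 1]. In minimization, models of high degree overcome stronger degeneracy [19, 20], but they use full derivative tensors.

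Replacing derivatives by differences does not recover the efficiency of the regular case. If a method of fixed order spends at least $n$ evaluations per step, then $t^n$ stays bounded as $n$ grows.

We show that this efficiency can be recovered. For a modified method, the conclusion of [1, Theorem 5] holds whenever the smoothness $s$ of $F$ exceeds the number $m$ in the error bound; the setting of [1] is $s=2$, $m=1$. For fixed $s$, $m$ and corank, suitable parameters give $t^n\ge\gamma n/\ln n$. Among deterministic methods, this is optimal up to the constant $\gamma$, and the condition $m<s$ is sharp. We know of no earlier method that attains this order per evaluation on such a class of zeros.

The method uses several known ideas: the Lyapunov–Schmidt reduction in Schmidt's form [21], cyclic column replacement [22], Jacobian reuse [9], models whose degree exceeds the degeneracy [19, 20], and provisional steps as in the watchdog technique [23]. Our contribution is to carry a polynomial approximation of the Lyapunov–Schmidt manifold through the iteration. A single inexact quasi-Newton correction at each of a few nodes keeps it accurate, and the number of nodes does not depend on $n$.

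Section 2 states the algorithm and Section 3 proves its convergence. Section 4 gives the lower bounds on the error, and Section 5 closes with some remarks.

## 2 Algorithm

Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, $Z=F^{-1}(0)$, and $f=\frac12\|F\|^2$ is the merit function. The method takes descent steps for $f$. From each point so obtained it attempts a fast local iteration, called a *run*.

**Parameters.** A *design* consists of integers $1\le c\le n$ and $p\ge1$, and of sequences $b_j\in\{0,\dots,n\}$ and $T_j>1$, $j\ge0$, with a common period $M$. Put

$$W=\Big\{\frac{\nu}{\|\nu\|}:\ \nu\in\mathbb N_0^c,\ \nu_1+\dots+\nu_c=p\Big\},\qquad D=(p+1)|W|=(p+1)\binom{c+p-1}{p}.$$

The iterations $k=0,1,\dots$ of a run are divided into consecutive blocks $j=0,1,\dots$, where block $j$ has $b_j+D$ iterations. Given $\rho_0\in(0,1)$, define radii by

$$\rho_{k+1}=\rho_k^{\,t_j}\quad\text{for $k$ in block }j,\qquad t_j=T_j^{1/(b_j+D)}.$$

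Let $r_j$ be the first radius of block $j$. Then $r_j=\rho_0^{\lambda_j}$, where $\lambda_0=1$ and $\lambda_{j+1}=T_j\lambda_j$. We write

$$q_j=\frac{r_{j+1}}{r_j},\qquad t_Q=\min_j t_j>1,\qquad t_R=\lambda_M^{1/(b_0+\dots+b_{M-1}+MD)}.$$

**Corrections and fits.** A run starts from a point $y$ and a matrix $A\approx F'(y)$. Take a singular value decomposition of $A$, and let $U,V\in\mathbb R^{n\times c}$ hold the left and right singular vectors for the $c$ smallest singular values. Define

$$H(x)=F(x)+UV^\top(x-y).$$

One value of $H$ costs one value of $F$. Given $\zeta\in\mathbb R^c$, a matrix $B$ and a forcing term $\theta$, a *correction* replaces $x$ by $x+d$, where $d$ is any vector with

$$\|Bd+H(x)-U\zeta\|\le\theta\,\|H(x)-U\zeta\|. \tag{2}$$

Block $j$ has a center $z_j\in\mathbb R^c$. Its last $D$ iterations have *nodes* $\zeta_k=z_j+\rho_k\omega_k$, where $\omega_k$ takes each value in $W$ exactly $p+1$ times. The *fit* to vectors $v_k\in\mathbb R^n$ at these nodes is the polynomial map $P:\mathbb R^c\to\mathbb R^n$ of degree at most $p$ that minimizes $\sum_k\|P(\zeta_k)-v_k\|^2$.

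**Algorithm 1** (Run).

**Require:** a design, a point $y\notin Z$ and a matrix $A$.

*Step 0.* Set $\rho_0=\|F(y)\|^{1/(p+1)}$, and abandon the run if $\rho_0^{t_Q-1}>1/2$. Set $B_0=A+UV^\top$ and $z_0=0$. For each node $\zeta$ of block 0, apply $p$ successive corrections to $y$, with $B=B_0$ and $\theta=r_0$. Let $P_0$ be the fit to the resulting points.

For $j=0,1,\dots$ perform Steps 1–3.

*Step 1.* In each of the first $b_j$ iterations $k$ of block $j$, let $e$ be the next coordinate vector of $\mathbb R^n$, in a cyclic order that continues from block to block. Set

$$x_k=P_j(z_j)+\rho_ke,\qquad B_{k+1}=B_k+\Big(\frac{H(x_k)-Uz_j}{\rho_k}-B_ke\Big)e^\top .$$

*Step 2.* In each of the last $D$ iterations $k$ of block $j$, set $x_k=P_j(\zeta_k)$ and $B_{k+1}=B_k$. Let $v_k$ be one correction of $x_k$, with $\zeta=\zeta_k$, $B=B_k$ and $\theta=r_j$.

*Step 3.* Let $P_{j+1}$ be the fit to these $v_k$. Choose $z_{j+1}\in\mathbb B(z_j,r_{j+2})$ to minimize $\|z-V^\top(P_{j+1}(z)-y)\|$ over that ball, up to an additive error $r_{j+1}^{p+1}$.

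*Monitor.* Abandon the run if the matrix in a correction is singular, or if a new point $x_k$, $k\ge1$, violates one of the conditions

$$\frac{\rho_{k-1}}{|\ln\rho_{k-1}|}\le\|x_k-x_{k-1}\|\le\rho_{k-1}|\ln\rho_{k-1}|,\qquad \|F(x_k)\|\le\rho_{k-1}. \tag{3}$$

**Algorithm 2** (Global method).

**Require:** $y_0\in\mathbb R^n$ and a finite or countable list of designs. For $i=0,1,\dots$:

*Step 1.* Stop if $F(y_i)=0$. Otherwise form the forward difference Jacobian $A_i$ at $y_i$ with increment $\min\{2^{-i},\|F(y_i)\|\}$.

*Step 2.* Call Algorithm 1 with $(y_i,A_i)$ for each of the first $i+1$ designs in turn, or for all of them if the list is shorter.

*Step 3.* If all these runs are abandoned, choose any $y_{i+1}$ such that

$$f(y_{i+1})\le\min\{f(y_i-\alpha A_i^\top F(y_i)):\ \alpha=0,1,2^{-1},\dots,2^{-i}\}.$$

The *generated sequence* consists of the points $y_i$, followed by the points $x_k$ of the infinite run if one occurs. Points of abandoned runs count as rejected trial points.

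**Remark 1** After Step 0, iteration $k$ of a run evaluates $F$ only at $x_k$. Each change of $B_k$ has rank at most one. The minimization in Step 3 has $c$ unknowns and needs no evaluation.

**Remark 2** The iterates are deliberately placed at a distance of about $\rho_k$ from the current estimate $P_j(z_j)$. This keeps the interpolation under control and makes the evaluation points themselves converge Q-superlinearly.

**Remark 3** Some change to IFDQ is unavoidable. If $F'(x^*)=0$ and the inverse matrices are bounded, its steps have length $O(\|F(x_k)\|)=o(\|x_k-x^*\|)$. The ratio of successive errors then tends to one.

## 3 Convergence theory

We first treat the global behavior, for which $F\in C^1$ suffices. We then show that a run started near a suitable zero is never abandoned. The hypotheses at the zero are as follows.

**A1.** $F(x^*)=0$ and $\dim\ker F'(x^*)\le c$.

**A2.** For some $s\in(p,p+1]$, the map $F$ is $p$ times differentiable near $x^*$, and its $p$th derivative is Hölder continuous there with exponent $s-p$.

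**A3.** For some $K>0$ and $m$ with $1\le m<s$,

$$\operatorname{dist}(x,Z)^m\le K\|F(x)\|\quad\text{for all $x$ near }x^*. \tag{4}$$

A zero with a nonsingular Lipschitz Jacobian satisfies A1–A3 with $c=p=m=1$ and $s=2$. No hypothesis concerns the generated matrices.

Put

$$\delta=\min\{1,s-m\},\qquad \kappa=\frac{\delta}{8(p+1)},\qquad \gamma=\frac{\delta}{60(p+1)D}.$$

Let $\iota(j)$ be the largest $i\le j$ with $b_i+\dots+b_j\ge n$, and let $\iota(j)=0$ if there is none. In Step 2 of block $j$, no column of the matrix is older than block $\iota(j)$, if $B_0$ is counted in block 0. We call a design *admissible for $x^*$* if A1–A3 hold with its $c$ and $p$, and

$$\lambda_{j+1}-\lambda_j\le\kappa\,\lambda_{\iota(j)}\qquad\text{for all }j\ge0. \tag{5}$$

The first lemma shows that the monitor alone certifies fast convergence.

**Lemma 1** *An infinite run converges to a zero of $F$, with Q-order at least $t_Q$ and R-order at least $t_R$.*

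*Proof* We have $\rho_{k+1}\le\rho_k^{t_Q}$, and $\ln\rho_{k+1}/\ln\rho_k$ is bounded. By (3), the ratio of consecutive step lengths therefore tends to zero. So $x_k$ has a limit $\bar x$, and $\|x_k-\bar x\|/\|x_{k+1}-x_k\|\to1$. Using (3) again, we get $F(\bar x)=0$ and $\ln\|x_k-\bar x\|/\ln\rho_k\to1$. Both orders follow, since $\ln\rho_{k+1}/\ln\rho_k\ge t_Q$ and $|\ln\rho_k|^{1/k}\to t_R$. □

The next theorem replaces the assumption that no breakdown occurs.

**Theorem 1** *Let $F$ be continuously differentiable. Algorithm 2 stops at a zero, or enters an infinite run, or generates an infinite sequence $\{y_i\}$ whose cluster points are all stationary for $f$. In particular, a cluster point of the generated sequence at which $F'$ is nonsingular solves (1).*

*Proof* Suppose that the first two cases fail and that $y_i\to\bar y$ along a subsequence. Since $f(y_i)$ is nonincreasing, $f(y_i)\ge f(\bar y)$ for all $i$. The difference increments tend to zero, so $A_i^\top F(y_i)\to\nabla f(\bar y)$ along the subsequence.

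If $\nabla f(\bar y)\ne0$, some $\alpha=2^{-l}$ satisfies $f(\bar y-\alpha\nabla f(\bar y))<f(\bar y)$. Step 3 then gives $f(y_{i+1})<f(\bar y)$ for large $i$ in the subsequence, a contradiction. The last assertion follows from $\nabla f=F'^\top F$ and Lemma 1. □

We now bound the error of a fit. Step 0 guarantees $\rho_{k+1}\le\rho_k/2$ in every run that starts.

**Lemma 2** *The fit $P$ at the nodes of block $j$ is unique. Suppose that $\psi$ differs by at most $E$ on $\mathbb B(z_j,r_j)$ from a polynomial map of degree at most $p$, and that $\|v_k-\psi(\zeta_k)\|\le E$ at all nodes. Then*

$$\|P-\psi\|\le Cq_j^{-p}E\quad\text{on }\mathbb B(z_j,r_j),$$

*where $C$ depends only on $c$ and $p$.*

*Proof* Let a polynomial of degree at most $p$ vanish on all lines $\mathbb R\omega$, $\omega\in W$. Each of its homogeneous components vanishes on the lattice $\{\nu\in\mathbb N_0^c:\sum\nu_i=p\}$. This lattice is unisolvent for degree $p$ on the hyperplane $\sum z_i=p$ [24]. So each component vanishes on the hyperplane, and by homogeneity it vanishes everywhere.

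By equivalence of norms and scaling, every polynomial map $Q$ of degree at most $p$ therefore satisfies

$$\max_{\mathbb B(z_j,r_j)}\|Q\|\le C\max_{\omega\in W,\ |u|\le r_j}\|Q(z_j+u\omega)\|.$$

Each of these segments contains $p+1$ nodes at mutual distances of at least $r_{j+1}$. Lagrange's formula gives

$$\max_{\mathbb B(z_j,r_j)}\|Q\|\le Cq_j^{-p}\max_k\|Q(\zeta_k)\|. \tag{6}$$

This proves uniqueness. Let $S$ be the polynomial that approximates $\psi$. The nodal values of $P-S$ are an orthogonal projection of $(v_k-S(\zeta_k))_k$, so each has norm at most $2\sqrt D\,E$. Apply (6) to $P-S$. □

In the rest of this section, $C$ denotes constants that may depend on $F$, $x^*$, $n$ and the design. They do not depend on $y$, $A$, the iteration or the choices made in the algorithm. The next lemma reduces (1) to $c$ equations, uniformly in $y$ and $A$.

**Lemma 3** *Assume A1–A3. There are positive numbers $R$, $\mu$ and $R_2\le R_1$ such that the following holds on $\Omega=\mathbb B(x^*,R)$ whenever $\|y-x^*\|\le R_2$ and $\|A-F'(x^*)\|\le\mu/4$.*

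(a) *$\frac\mu2\|x-x'\|\le\|H(x)-H(x')\|\le C\|x-x'\|$ for $x,x'\in\Omega$.*

(b) *For $\|z\|\le R_1$, the equation $H(x)=Uz$ has a unique solution $\xi(z)$ in $\Omega$, and $\|\xi(z)-x^*\|\le R/2$. The Taylor polynomial of $\xi$ of degree $p$ at $z'$ has error at most $C\|z-z'\|^s$ at $z$.*

(c) *The map $g(z)=z-V^\top(\xi(z)-y)$ satisfies $F(\xi(z))=Ug(z)$, and*

$$\operatorname{dist}(z,g^{-1}(0))\le C\|g(z)\|^{1/m}\qquad\text{for }\|z\|\le R_2.$$

(d) *Let $x\in\Omega$ and $\|\zeta\|\le R_1$, and let $\|B-H'\|\le\eta\le\mu/4$ on the segment from $x$ to $\xi(\zeta)$. Then $B$ is nonsingular, and (2) implies*

$$\|x+d-\xi(\zeta)\|\le C(\eta+\theta)\|x-\xi(\zeta)\|.$$

*Proof* Order singular values decreasingly. Put $\mu=\min\{1,\sigma_{n-c}(F'(x^*))/2\}$, or $\mu=1$ if $c=n$. By A1, $\mu>0$. Choose $R$ so that A2, (4) and $\|F'-F'(x^*)\|\le\mu/4$ hold on $\Omega$.

(a) The singular values of $B_0=A+UV^\top$ are $\sigma_i(A)$ for $i\le n-c$ and $\sigma_i(A)+1$ for $i>n-c$. All are at least $\mu$. Moreover, $\|H'-B_0\|\le\mu/2$ on $\Omega$. This proves (a) and gives $\|H'(x)^{-1}\|\le2/\mu$.

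(b) Put $R_1=\mu R/8$ and $R_2=R_1/(1+8/\mu)$. The map $x\mapsto x-B_0^{-1}(H(x)-Uz)$ has Lipschitz constant $1/2$ on $\Omega$. It moves $x^*$ by at most $(\|y-x^*\|+\|z\|)/\mu\le R/4$. Hence it has a unique fixed point $\xi(z)\in\Omega$, and

$$\|\xi(z)-x^*\|\le\frac2\mu\big(\|y-x^*\|+\|z\|\big)\le R/2 .$$

The inverse function theorem gives $\xi'=H'(\xi)^{-1}U$. Repeated differentiation of this identity bounds the derivatives of $\xi$ up to order $p$, and the Hölder constant of the last one, in terms of $\mu$ and the corresponding bounds for $F$. The Taylor estimate follows.

(c) The identity is immediate from the definition of $H$. Let $\bar x\in Z$ be nearest to $\xi(z)$, and put $\bar z=V^\top(\bar x-y)$. Then $\|\bar x-x^*\|\le2\|\xi(z)-x^*\|\le8R_2/\mu$, so $\bar x\in\Omega$ and $\|\bar z\|\le R_1$. Since $H(\bar x)=U\bar z$, we have $\bar x=\xi(\bar z)$ and $g(\bar z)=0$. By (a) and (4),

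$$\|z-\bar z\|\le C\|\xi(z)-\bar x\|\le C\|g(z)\|^{1/m}.$$

(d) The least singular value of $B$ is at least $\mu/4$. Let $u=x-\xi(\zeta)$, and let $J$ be the mean of $H'$ on the segment. Then $H(x)-U\zeta=Ju$ and $B(u+d)=(B-J)u+(Bd+Ju)$. The right side has norm at most $(\eta+C\theta)\|u\|$. □

The following local theorem is the central step.

**Theorem 2** *Assume A1–A3 and fix a design admissible for $x^*$. Let $y\notin Z$ be sufficiently close to $x^*$, and let $A$ be a forward difference Jacobian at $y$ with increment in $(0,\|F(y)\|]$. Then the run from $(y,A)$ is infinite.*

*Proof* As $y\to x^*$, we have $\rho_0\to0$ and $A\to F'(x^*)$, so Lemma 3 applies. The quantities $r_j$, $q_j$, $\rho_{k+1}/\rho_k$ and $1/|\ln\rho_k|$ tend to zero uniformly in $j$ and $k$. We use this finitely many times to absorb constants.

Put $a=s-\delta/2$ and $\beta=\min\{1,s-1\}$. Then $\beta\ge\delta$, and $H'$ is $\beta$-Hölder on $\Omega$. Condition (5) gives $T_j\le1+\kappa$. Since $a\ge m+\delta/2$ and $m<p+1$, we have $a/m\ge1+4\kappa\ge(1+\kappa)^2+\kappa$. Consequently

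$$r_j^a\le r_j^{a/m}\le r_0^\kappa\, r_{j+2},\qquad \frac{r_j^a}{r_{j+1}}\le r_j^{\delta/2-\kappa}\le r_j^{\delta/4}. \tag{7}$$

Condition (5) also gives

$$r_{\iota(j)}^{\delta/4}\le q_j^{2p+2},\qquad\text{and hence}\qquad r_j^s\le q_j^{2p+2}r_j^a . \tag{8}$$

The balls $\mathbb B_j=\mathbb B(z_j,r_j)$ are nested, because $r_{j+1}+r_{j+2}\le r_j$. They all lie in $\mathbb B(0,r_0)\subset\mathbb B(0,R_2)$. Write $w_j=\xi(z_j)$. We prove by induction that block $j$ is reached and that

$$\|P_j-\xi\|\le r_j^a\ \text{ on }\mathbb B_j,\qquad \operatorname{dist}(z_j,g^{-1}(0))\le r_{j+2}. \tag{9}$$

Since (9) contains no unspecified constant, the constants below do not grow with $j$.

*Initialization.* We have $\|H(y)\|=r_0^{p+1}$. By Lemma 3(a), $\|w_0-y\|\le Cr_0^{p+1}$, and $\|\xi(\zeta)-y\|\le Cr_0$ for $\zeta\in\mathbb B_0$. The choice of the difference increment then gives

$$\|B_0-H'(w_0)\|\le Cr_0^\beta. \tag{10}$$

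By Lemma 3(d), each correction in Step 0 multiplies the distance to $\xi(\zeta)$ by at most $Cr_0^\beta<1$. In particular, the corrected points stay in $\Omega$. After $p$ corrections the distance is at most $Cr_0^{1+p\beta}\le Cr_0^s$. Lemmas 2 and 3(b), together with (8), give

$$\|P_0-\xi\|\le Cq_0^{-p}r_0^s\le Cq_0^{p+2}r_0^a\le r_0^a\quad\text{on }\mathbb B_0 .$$

Also $\|g(0)\|\le\|w_0-y\|\le Cr_0^a$. Lemma 3(c) and (7) give $\operatorname{dist}(0,g^{-1}(0))\le Cr_0^\kappa r_2\le r_2$. Thus (9) holds for $j=0$.

Now assume that (9) holds up to index $j$.

*The tests (3).* Let $k$ belong to block $j$. By (9), $x_k$ lies within $r_j^a$ of $w_j+\rho_ke$ in Step 1, and within $r_j^a$ of $\xi(\zeta_k)$ in Step 2. By (7), $r_j^a\le\rho_{k+1}$. Lemma 3(a) therefore yields

$$\rho_k/C\le\|x_k-w_j\|\le C\rho_k . \tag{11}$$

In particular, $x_k\in\Omega$. Let $k\ge1$, and let $k-1$ belong to block $i\in\{j-1,j\}$. Then $\|w_j-w_i\|\le Cr_{j+1}$, so $\|x_k-w_i\|\le C\rho_k$. Combining this with (11) for $k-1$, we obtain

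$$\rho_{k-1}/C\le\|x_k-x_{k-1}\|\le C\rho_{k-1}.$$

Since $g$ is Lipschitz, (9) also gives

$$\|F(x_k)\|\le\|g(z_j)\|+C\rho_k\le C(r_{j+2}+\rho_k)\le\rho_{k-1}.$$

So (3) holds throughout block $j$.

*The matrix.* Consider a column replaced at iteration $k$ of a block $i\le j$. We have $Uz_i=H(w_i)$ and $\|x_k-w_i-\rho_ke\|\le r_i^a$. By (7) and (11),

$$\Big\|\frac{H(x_k)-Uz_i}{\rho_k}-H'(w_i)e\Big\|\le C\Big(\frac{r_i^a}{\rho_k}+\rho_k^\beta\Big)\le Cr_i^{\delta/4}.$$

Nestedness gives $\|w_j-w_i\|\le Cr_i$. Columns not yet replaced obey (10). By the definition of $\iota(j)$, every iteration $k$ in Step 2 of block $j$ satisfies

$$\|B_k-H'(w_j)\|\le Cr_{\iota(j)}^{\delta/4}. \tag{12}$$

*The new polynomial.* The segment from $x_k$ to $\xi(\zeta_k)$ lies within $Cr_j$ of $w_j$. By (8) and (12), Lemma 3(d) applies with $\eta+\theta\le Cq_j^{2p+2}$. Hence $B_k$ is nonsingular and

$$\|v_k-\xi(\zeta_k)\|\le Cq_j^{2p+2}r_j^a .$$

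By (8), the Taylor error of $\xi$ on $\mathbb B_j$ has the same bound. Lemma 2 and $a\le p+1$ now give

$$\|P_{j+1}-\xi\|\le Cq_j^{p+2}r_j^a\le Cq_j\,r_{j+1}^a\le r_{j+1}^a\quad\text{on }\mathbb B_j . \tag{13}$$

Since $\mathbb B_{j+1}\subset\mathbb B_j$, this is the first part of (9) for $j+1$.

*The new center.* By (9), the ball $\mathbb B(z_j,r_{j+2})$ contains a zero of $g$. By (13), the function minimized in Step 3 differs from $\|g\|$ by at most $r_{j+1}^a$ on this ball. Thus

$$\|g(z_{j+1})\|\le2r_{j+1}^a+r_{j+1}^{p+1}\le3r_{j+1}^a .$$

Lemma 3(c) and (7) give $\operatorname{dist}(z_{j+1},g^{-1}(0))\le Cr_0^\kappa r_{j+3}\le r_{j+3}$. This completes the induction. □

It remains to find designs that satisfy (5) and have high order.

**Lemma 4** *Fix $c$, $p$ and $\delta\in(0,1]$.*

(a) *For any $M\ge1$, the design with $b_0=n$, $b_1=\dots=b_{M-1}=0$ and $\lambda_j=1+j\kappa$ for $0\le j\le M$ satisfies (5). If $n\ge2$ and $M=\lceil n/(D\ln n)\rceil$, then $t_R^n\ge\gamma n/\ln n$.*

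(b) *Let $n\ge2$ and $t=(\gamma n/\ln^2n)^{1/n}>1$. The design with $b_j=b=\lceil D\ln n\rceil$ and $T_j=T=t^{b+D}$ for all $j$ satisfies (5) and has $t_Q=t$.*

*Proof* (a) For $j=iM+l$ with $0\le l<M$, we have $\iota(j)=iM$ and $\lambda_{j+1}-\lambda_j=\kappa\lambda_{iM}$. This is (5).

For the stated $M$, put $u=\kappa n/(D\ln n)\le n$. Then $\lambda_M\ge u$ and $\gamma n/\ln n\le u/\mathrm e^2$. If $u\le1$, the claim follows from $t_R>1$. Otherwise $D\le n/\ln n$, so $n+MD\le n(1+2/\ln n)$ and

$$t_R^n\ge u^{1/(1+2/\ln n)}\ge u^{1-2/\ln n}\ge u/\mathrm e^2 .$$

(b) Since $\gamma\le1/(120D)$ and $t>1$, we have $n>120D\ln^2n>100$. Thus $b+D\le2D\ln n\le n$. From $\ln t\le(\ln n)/n$ we get

$$\ln T\le 2D\ln^2n/n\le1/60 .$$

Let $N=\lceil n/b\rceil$. Then $j-\iota(j)\le N$ and $(b+D)N\le n+n/\ln n+b+D$, whence $T^N\le \mathrm e\,Tt^n$. Using $T-1\le T\ln T$, we obtain

$$\frac{\lambda_{j+1}-\lambda_j}{\lambda_{\iota(j)}}\le T^N(T-1)\le2\mathrm e\,T^2D\gamma\le6D\gamma\le\kappa.\qquad\square$$

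We can now state the main result.

**Theorem 3** *Let $F$ be continuously differentiable. Suppose that Algorithm 2 generates an infinite sequence with a cluster point $x^*$ satisfying A1–A3.*

(i) *If the list contains a design admissible for $x^*$, the sequence converges to $x^*$ with Q-order greater than one, and in particular Q-superlinearly. After finitely many evaluations, each new term costs exactly one evaluation of $F$.*

(ii) *Let $n\ge2$, and let the list consist of the design of Lemma 4(a) with $M=\lceil n/(D\ln n)\rceil$. Then (i) applies, and the R-order is at least*

$$\Big(\frac{\gamma n}{\ln n}\Big)^{1/n},\qquad \gamma=\frac{\min\{1,s-m\}}{60(p+1)^2\binom{c+p-1}{p}} .$$

(iii) *Let $n\ge2$ and $\gamma n>\ln^2n$, and let the list consist of the design of Lemma 4(b). Then (i) applies, and the Q-order is at least $(\gamma n/\ln^2n)^{1/n}$.*

*Proof* Suppose that no run is infinite. Then a subsequence of $\{y_i\}$ tends to $x^*$. For large $i$ in this subsequence the admissible design is tried, and by Theorem 2 its run is infinite. This is a contradiction.

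So some run is infinite. By Lemma 1 the generated sequence converges with the orders of that run, and its limit must be the cluster point $x^*$. Remark 1 gives the evaluation count, and Lemma 4 gives (ii) and (iii). □

For analytic systems, superlinear convergence requires no knowledge of the singularity.

**Corollary 1** *Let $F$ be real analytic. Let the list contain, for every $1\le c\le n$ and $p\ge1$, a design of Lemma 4(a) with $\delta=1$. Then the conclusion of Theorem 3(i) holds at any zero that is a cluster point of the generated sequence.*

*If, in addition, $\{x:f(x)\le f(y_0)\}$ is bounded and all stationary points of $f$ in this set solve (1), the method either stops at a zero or converges to one with Q-order greater than one.*

*Proof* Łojasiewicz's inequality states that a real analytic function $\psi$ with a nonempty zero set satisfies $\operatorname{dist}(x,\psi^{-1}(0))^\vartheta\le C|\psi(x)|$ on each compact set, for some $\vartheta,C>0$ (see [25] or [18, Fact 1]). Applied to $f$, it gives (4) at any zero, for some $m\ge1$. Hence A1–A3 hold with $c=n$, any integer $p\ge m$ and $s=p+1$, and then $\delta=1$. So Theorem 3(i) applies.

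Under the additional assumptions, an infinite sequence $\{y_i\}$ would cluster at a zero by Theorem 1. This would force an infinite run, by Theorem 2. So the method stops or enters an infinite run, and Lemma 1 applies. □

## 4 Worst-case examples

We now show that the order in Theorem 3(ii) is optimal up to the constant $\gamma$, and that the condition $m<s$ cannot be relaxed to $m\le s$. A *deterministic method* is any rule that computes an evaluation point $x_k$ and an estimate $\tilde x_k$ from $F(x_0),\dots,F(x_{k-1})$. Memory and arithmetic are unrestricted. A method that stops is regarded as repeating its last points.

The first construction adapts to $n$ variables the perturbation argument of Brent, Winograd and Wolfe [26].

**Theorem 4** *Let $n\ge2$, and let $\tau>1$ solve $\tau^n=\tau^{n-1}+1$. Then $\tau^n\le4n/\ln n$. For every deterministic method and every $t>\tau$, there are $\rho_0\in(0,1)$ and a real analytic $F$ with a unique zero $x^*$ such that*

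$$\|\tilde x_k-x^*\|\ge\tfrac14\rho_0^{\,t^k}\qquad\text{for all }k.$$

*One can require $\|F'-I\|\le1/2$ on $\mathbb R^n$. Alternatively, given integers $1\le c\le n$ and $m\ge2$, one can require that $F'(x^*)$ has corank $c$ and that (4) holds.*

*Proof* Put $u=\tau^n$. Since $1<\tau<2$, we have $1=u(1-1/\tau)\ge u\ln u/(2n)$. So either $u\le\sqrt n$ or $u\le4n/\ln n$, and the first bound implies the second.

The condition $t>\tau$ means that

$$\sigma:=\sum_{i\ge0}t^{-1-in}<1 .$$

Put $\rho_k=\rho_0^{t^k}$, with $\rho_0$ so small that

$$\sum_{l>k}\rho_l\le\rho_k/4\ \text{ for all }k,\qquad \sum_{k\ge0}2k\,8^k\rho_k^{1-\sigma}\le1/2. \tag{14}$$

We construct maps $F_k$ and points $a_k$ with $F_k(a_k)=0$ and $\|F_k'-I\|\le1/2$. Start with $F_0(x)=x$, $a_0=0$ and $Q_{-1}=1$.

At stage $k$, let the method compute $x_k$ and $\tilde x_k$ from $F_k(x_0),\dots,F_k(x_{k-1})$. Any $n$ points lie in a hyperplane. Choose an affine function $h_k$ with unit gradient that vanishes at $x_l$ for $\max\{0,k-n+1\}\le l\le k$. Then

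$$Q_k=\prod_{0\le i\le k/n}\sin h_{k-in}$$

vanishes at $x_0,\dots,x_k$. Among the three points $a_k$ and $a_k\pm\rho_k\nabla h_k$, choose $a_{k+1}$ with

$$\operatorname{dist}(h_k(a_{k+1}),\pi\mathbb Z)\ge\rho_k/2,\qquad \|a_{k+1}-\tilde x_k\|\ge\rho_k/2. \tag{15}$$

This is possible because each condition excludes at most one of the three.

For $l<k$, (14) gives $\|a_{k+1}-a_{l+1}\|\le\rho_l/4$. By (15), $|\sin h_l(a_{k+1})|\ge\rho_l/8$. Therefore $|Q_{k-1}(a_{k+1})|\ge8^{-k}\rho_k^\sigma$. Define

$$F_{k+1}=F_k-u_kQ_{k-1},\qquad u_k=\frac{F_k(a_{k+1})}{Q_{k-1}(a_{k+1})}.$$

Then $F_{k+1}(a_{k+1})=0$ and $\|u_k\|\le2\cdot8^k\rho_k^{1-\sigma}$. Since $\|\nabla Q_{k-1}\|\le k$, (14) gives $\|F'_{k+1}-I\|\le1/2$. The values at $x_0,\dots,x_{k-1}$ are unchanged.

On $\mathbb C^n$ we have $|Q_{k-1}(x)|\le \exp(k\|\operatorname{Im}x\|)$. So $F_k$ converges locally uniformly to an entire map $F$, with $\|F'-I\|\le1/2$ on $\mathbb R^n$. Its unique real zero is $x^*=\lim a_k$. Applied to $F$, the method produces the points above, and (14) and (15) give $\|\tilde x_k-x^*\|\ge\rho_k/4$.

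For the singular version, put $\Psi(v)=(v_1^m,\dots,v_c^m,v_{c+1},\dots,v_n)$. Apply the construction to the method that passes each function value through $\Psi$ before handing it to the given method. Then $\Psi\circ F$ has the required properties. □

The second construction uses nested intervals, in the spirit of Sikorski's proof that bisection is optimal [27].

**Theorem 5** *Let $n\ge1$, $p\ge1$ and $s\in(p,p+1]$. For every deterministic method there is an $F$ with a unique zero $x^*$ that satisfies A1 with $c=1$, A2, and (4) with $m=s$, such that*

$$\|\tilde x_k-x^*\|\ge16^{-k-1}\qquad\text{for all }k.$$

*This remains true if the method also receives all derivatives of $F$ at its evaluation points.*

*Proof* Let $\varphi_0(u)=\operatorname{sgn}(u)|u|^s$. For $\epsilon=\pm1$, fix a smooth increasing diffeomorphism $\chi_\epsilon$ of $\mathbb R$ with $\chi_\epsilon(v)=v$ for $|v|\ge7/8$ and $\chi_\epsilon(v)=v-\epsilon/2$ for $|v-\epsilon/2|\le1/4$. Given signs $\epsilon_j$, put

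$$a_0=0,\qquad a_{j+1}=a_j+\epsilon_j4^{-j}/2,\qquad I_j=[a_j-4^{-j},a_j+4^{-j}].$$

The two candidates for $I_{j+1}$ are disjoint, and both lie at distance at least $4^{-j-1}$ from the complement of $I_j$. Let $u^*$ be the common point of the intervals.

Set $\varphi_{j+1}=\varphi_j$ outside $I_j$, and

$$\varphi_{j+1}(u)=4^{-js}\varphi_0\big(\chi_{\epsilon_j}(4^j(u-a_j))\big)\quad\text{on }I_j .$$

By induction, $\varphi_j(u)=\varphi_0(u-a_j)$ on $I_j$, and $\varphi_j$ is smooth and nonzero away from $a_j$. The limit $\varphi$ agrees with $\varphi_j$ outside $I_j$ and vanishes only at $u^*$.

On $I_j\setminus I_{j+1}$ we have $4^{-j-2}\le|u-u^*|\le2\cdot4^{-j}$, and the value of $\chi_{\epsilon_j}$ above has modulus in $[1/4,1]$. Hence, on $I_0\setminus\{u^*\}$,

$$|\varphi(u)|\ge(|u-u^*|/8)^s,\qquad|\varphi^{(i)}(u)|\le C|u-u^*|^{s-i}\quad(0\le i\le p+1).$$

So $\varphi$ is $C^p$, with derivatives vanishing at $u^*$. Moreover, $\varphi^{(p)}$ is Hölder with exponent $s-p$. To see this, use the bound for $i=p+1$ when $|u-u'|\le\frac12\max\{|u-u^*|,|u'-u^*|\}$, and the bound for $i=p$ otherwise. The map $F$ that applies $\varphi$ to the first coordinate and keeps the others has the stated properties, whatever the signs.

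At stage $k$, choose $\epsilon_{2k}$ so that the first coordinate of $\tilde x_k$ is outside $I_{2k+1}$. Then choose $\epsilon_{2k+1}$ so that the first coordinate of $x_k$ is outside $I_{2k+2}$. Later choices do not change $F$ near $x_k$, so the information given to the method is consistent. Since $u^*\in I_{2k+2}$, the error of $\tilde x_k$ is at least $4^{-2k-2}$. □

For $s=2$, Theorem 5 shows that nonsingularity cannot simply be deleted from [1, Theorem 5], whichever deterministic algorithm is used. Zeros with $m=2$ require more than a Lipschitz Jacobian.

## 5 Final remarks

Under A1–A3, a derivative-free inexact quasi-Newton method converges Q-superlinearly with one evaluation per iteration, without assumptions on its matrices. For fixed $c$, $s$ and $m<s$, Theorems 3 and 4 show that the best R-order per evaluation that a deterministic method can guarantee is

$$1+\frac{\ln n-\ln\ln n+O(1)}{n}.$$

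The same expansion holds at nonsingular zeros, so the singularity affects only the $O(1)$ term.

These results count evaluations in exact arithmetic. We have not bounded the work spent before the infinite run, and we report no numerical experiments. The method uses a dense matrix, a singular value decomposition at each starting point, and a global polynomial minimization in $c$ variables per block, which is expensive for large $c$. The constant $\gamma$ is not optimized, and at nonsingular zeros the classical secant order has a better constant. Its best dependence on $c$, $s$ and $m$ is not determined here.
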